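\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathsf T}
\newcommand{\Tini}{T_{\mathrm{ini}}}
\newcommand{\Td}{T_{\mathrm d}}
\newcommand{\Uf}{U_{\mathrm f}}
\newcommand{\Yf}{Y_{\mathrm f}}
\newcommand{\xh}{\hat x}
\newcommand{\xf}{x_{\mathrm f}}
\newcommand{\Eh}{\widehat E}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\calA}{\mathcal A}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\bu}{\mathbf u}
\newcommand{\ee}{\bar e}
\newcommand{\dd}{\bar d}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\wnrm}[2]{\lVert #1\rVert_{#2}^{2}}
\newcommand{\proofhead}[1]{\par\smallskip\textit{#1:}\enspace}

\newtheorem{problem}{\textbf{Problem}}
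\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}

\begin{document}

\title{A Short Proof of Local Practical Stability of DeoPC Under Small Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-enabled output-feedback predictive control (DeoPC) regulates an unknown linear system through a state estimate computed from input--output data.
For a controllable and observable plant of known order, Li, Shi, and Shi proved that DeoPC is recursively feasible, respects its constraints, and is practically exponentially stable, provided that a data-based certificate holds, the data are sufficiently exciting relative to the noise, and the noise bound and the initial window are small.
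In this paper, we give a shorter, self-contained proof of this theorem.
Specifically, we show that the controller without its constraints is a stabilizing linear feedback, and then that the constraints never become active along its trajectories.
The effect of noise on the data is bounded using only the Cayley--Hamilton theorem and elementary singular value inequalities.
In addition, the proof needs no tightening of the output constraints and makes the dependence on the data length explicit.
As in the original theorem, the guarantee is local and its constants are not evaluated.
\end{abstract}

\begin{IEEEkeywords}
Data-driven predictive control, practical stability, subspace methods.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Predictive controllers can be built directly from a recorded trajectory~\cite{willems}, as in subspace predictive control~\cite{favoreel} and data-enabled predictive control (DeePC)~\cite{coulson}.
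These schemes weight inputs and outputs.
To weight the internal state instead, Li, Shi, and Shi~\cite{deopc} introduced data-enabled output-feedback predictive control (DeoPC), which extracts a state estimate from the data by two truncated singular value decompositions (SVDs).
Their main result~\cite[Thm.~3]{deopc} gives local guarantees of recursive feasibility, constraint satisfaction, and practical exponential stability under bounded noise.
However, its proof is long, because the noise enters the estimate, the predictor, and the certificate at once.

Several lines of research address guarantees of this kind.
One line constructs a feasible candidate from the previous optimizer and bounds its cost in the presence of noise~\cite{berberich21,bongard,yang}.
A second line separates the nominal loop from its perturbation, by inherent robustness for data-driven model predictive control (MPC)~\cite{inherent} or by a small-gain argument for model-based output-feedback MPC~\cite{schiller}.
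A third line studies unconstrained linear-quadratic control with an inexact model and a measured state through Riccati perturbation bounds~\cite{mania,shi}.
On the identification side, the factors of a perturbed SVD are commonly compared with the exact ones up to an orthogonal matrix~\cite{oymak,tsiamis}, using the Procrustes inequality of~\cite{tu}.
None of these works treats the DeoPC loop.

For DeoPC itself, the only proof we know is the original one, which belongs to the first line.
It puts the plant in innovation form, compares the data with a fictitious noise-free experiment, and aligns the two SVDs by~\cite{tu}.
It then corrects the shifted optimizer for the prediction error, adds a window term to the Lyapunov function, and establishes decrease and feasibility together on a sublevel set.
In this paper, we prove stability first and consider the constraints last.
This rests on the classical fact that constrained linear-quadratic control is linear near the origin~\cite{scokaert}; a linear recursion for the past window is also used in~\cite{oneill} to certify feasibility of DeePC.
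What has to be shown for DeoPC is that the linear loop is stable \emph{uniformly} over the data, the SVD, and the certificate.
Our contributions are the following.
\begin{enumerate}
\item An elementary perturbation bound is given for the maps of DeoPC.
For a controllable and observable plant and a small noise-to-excitation ratio, they are close to the exact maps in well-conditioned state coordinates (\textbf{Lemma~\ref{lem:maps}}).
Unlike in~\cite{deopc}, the coordinates are read off from the noisy SVD, so that neither a second experiment nor an alignment is needed.

\item Local practical stability is proved by linear systems arguments.
Under the certificate of~\cite{deopc}, the unconstrained loop is a small perturbation of a stable block triangular system, and the constraints stay inactive if the noise and the initial window are small (\textbf{Theorem~\ref{thm:main}}).
No innovation form, corrected candidate, or window Lyapunov function is used.
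The full statement of~\cite[Thm.~3]{deopc} follows (\textbf{Corollary~\ref{cor:source}}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the setting and the controller, Section~\ref{sec:main} proves the stability result, and Section~\ref{sec:concl} concludes.
The two lemmas on the data are proved in the Appendix.

\emph{Notation:} We write $\col(\cdot)$ for vertical stacking, $z_{[a,b]}=\col(z_a,\ldots,z_b)$, and $\wnrm{x}{Q}=x^\T Qx$.
Norms are Euclidean or spectral, and $\B$ is the closed unit ball.
The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, continued by zeros, and $\smin(X)=\min_{\nrm v=1}\nrm{v^\T X}$, which is positive exactly when $X$ has full row rank.
The pseudoinverses of $X$ and of its rank-$r$ truncated SVD are $X^\dagger$ and $X_r^\dagger$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The setting and the controller are those of~\cite{deopc}.
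The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\quad y_k=Cx_k+Du_k+v_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, and $y_k\in\R^p$.
Throughout, the plant is controllable and observable, and $n$ is known.
The window length $\Tini$ and the horizon $N$ are at least the lag, that is, $\Gamma_j=\col(C,CA,\ldots,CA^{j-1})$ is injective for $j=\Tini$ and $j=N$.
At time $k$, the controller sees only the past window $\xi_k=\col(u_{[k-\Tini,k-1]},y_{[k-\Tini,k-1]})$.

\begin{assumption}\label{ass:noise}
Offline and online, $\nrm{w_k}\leq\bar w$ and $\nrm{v_k}\leq\bar v$ for all $k$.
\end{assumption}

\begin{assumption}\label{ass:sets}
The constraint sets $\U\subset\R^m$ and $\Y\subset\R^p$ are compact polytopes, and the largest balls about the origin that they contain have radii $r_\U>0$ and $r_\Y>0$.
\end{assumption}

The \emph{noise level} of~\cite{deopc} is
\[
\ee=\nrm C\,\frac{c_{\rm o}(\bar w+\nrm{K_{\rm o}}\bar v)}{1-\rho_{\rm o}}+\bar v,
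\]
where $K_{\rm o}$, $c_{\rm o}\geq1$, and $\rho_{\rm o}\in(0,1)$ are fixed with $\nrm{(A-K_{\rm o}C)^j}\leq c_{\rm o}\rho_{\rm o}^j$ for all $j\geq0$.
We use only that $\bar w\leq\ee/\nrm C$ and $\bar v\leq\ee$.

\subsection{Data-Driven State Estimate}

Let $(u^{\rm d}_k,y^{\rm d}_k)$, $0\leq k<\Td$, be an offline trajectory of~\eqref{eq:plant} with unmeasured states $x^{\rm d}_k$.
Set $\dd=\max_k\nrm{\col(u^{\rm d}_k,y^{\rm d}_k)}$ and $L=\Tini+N$.

\begin{definition}
The input $u^{\rm d}$ is \emph{$\sigma$-persistently exciting of order $j$}, where $\sigma>0$, if the Hankel matrix $H_j(u^{\rm d})$ with columns $u^{\rm d}_{[k,k+j-1]}$, $0\leq k\leq\Td-j$, satisfies $\smin(H_j(u^{\rm d}))\geq\sigma$.
\end{definition}

Let $\Uf$, $\Yf$, and $W_i$, $0\leq i\leq N$, have the columns $u^{\rm d}_{[k,k+N-1]}$, $y^{\rm d}_{[k,k+N-1]}$, and $\xi^{\rm d}_{k+i}$, respectively, for $\Tini\leq k\leq\Td-N$.
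With $\Pi=I-\Uf^\dagger\Uf$ and $r=n+m\Tini$, let
\begin{equation}\label{eq:Lw}
L_w=\Yf\Pi\,(W_0\Pi)_r^\dagger ,
\end{equation}
and let $U_n\Sigma_nV_n^\T$ be any rank-$n$ truncated SVD of $L_w$.
The state estimate is
\begin{equation}\label{eq:estimate}
\xh_k=\Eh\xi_k,\qquad \Eh=\Sigma_n^{1/2}V_n^\T .
\end{equation}

\subsection{DeoPC Optimization Problem and Certificate}

Let $\calA=\col(\Eh W_0,\Uf)$.
For a plan $\bu=\col(\bu_0,\ldots,\bu_{N-1})$ and $d=\col(\xh,\bu)$, DeoPC predicts the states $\Eh W_ig$ and the outputs $\Yf g$, where $g\in\operatorname{im}\calA^\T$ solves $\calA g=d$.
We will show that $\calA$ has full row rank under our hypotheses.
Then $g=\calA^\dagger d$, and the prediction maps are
\begin{equation}\label{eq:Theta}
\Theta_i=\Eh W_i\calA^\dagger,\qquad \Theta_y=\Yf\calA^\dagger .
\end{equation}
Given $Q\succeq0$, $R\succ0$, $P\succ0$, and $\lambda>0$, let $\ell_c(x,u)=\wnrm xQ+\wnrm uR$ and
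\begin{equation}\label{eq:J}
J(\xh,\bu)=\sum_{i=0}^{N-1}\ell_c(\Theta_id,\bu_i)+\lambda\wnrm{\Theta_Nd}{P}.
\end{equation}
With the tightened set $\Y_s=\{y:y+s\B\subseteq\Y\}$, $s\geq0$, the controller solves
\begin{equation}\label{eq:qp}
V(\xh)=\min_{\bu}\big\{J(\xh,\bu):\ \bu\in\U^N,\ \Theta_yd\in\Y_s^N\big\}
\end{equation}
at $\xh=\xh_k$ and applies the first block of the minimizer as $u_k$.
If~\eqref{eq:qp} is infeasible, then $V(\xh)=+\infty$.

Let $M$ consist of the first $n+m$ columns of $\Theta_1$, and fix positive numbers $\mu,\bar p,\bar k,\varepsilon_0,h_-,h_+$.
A tuple $(H_s,\varepsilon_s,P,K_c)$ satisfies the \emph{certificate} if, for all $x$ and $u$,
\begin{subequations}\label{eq:cert}
\begin{align}
&\lambda\wnrm{M\col(x,K_cx)}{P}-\lambda\wnrm xP\nonumber\\
&\qquad\leq-\ell_c(x,K_cx)-\mu\nrm x^2,\label{eq:terminal}\\
&\wnrm{M\col(x,u)}{H_s}-\wnrm{x}{H_s}\nonumber\\
&\qquad\leq\tfrac12\ell_c(x,u)-\varepsilon_s\nrm x^2,\label{eq:storage}\\
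&0\prec P\preceq\bar pI,\quad\nrm{K_c}\leq\bar k,\\
&h_-I\preceq H_s\preceq h_+I,\quad\varepsilon_s\geq\varepsilon_0 .
\end{align}
\end{subequations}
These are the terminal and storage conditions of~\cite{deopc}, written as quadratic forms.

\subsection{Problem Formulation}

A \emph{constant} is a positive number that depends only on $(A,B,C,D)$, $\Tini$, $N$, $R$, $\lambda$, an upper bound on $\nrm Q$, and $\bar p,\bar k,\varepsilon_0,h_-,h_+$.
In particular, it does not depend on the data or their length, the noise, the choice of the SVD, the solution of~\eqref{eq:cert}, the margin $s$, or the time $k$.
For a scalar, vector, or matrix $X$, we write $X=O(t)$ if $\nrm X$ is at most a constant times $t$.
When $u^{\rm d}$ is $\sigma$-persistently exciting of order $L+n$, we define the \emph{noise-to-excitation ratio}
\begin{equation}\label{eq:delta}
\delta=\frac{\Td\,\ee\,\dd}{\sigma^2}.
\end{equation}
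The phrase ``for small $\delta$'' means for $\delta\leq\delta_*$, where $\delta_*\leq1$ is a constant that is decreased finitely many times below.

\begin{problem}
Show that, for small $\delta$ and under~\eqref{eq:cert}, the closed loop of~\eqref{eq:plant} and~\eqref{eq:qp} remains feasible, respects the constraints, and converges exponentially to a ball of radius $O(\ee)$ whenever $\ee$ and $\xi_0$ are small relative to the constraint sets.
\end{problem}

\section{Theoretical Properties}\label{sec:main}

We first compare the maps of DeoPC with those of the plant in Section~\ref{sec:maps}, and then analyze the closed loop in Section~\ref{sec:loop}.

\subsection{Data-Driven Maps}\label{sec:maps}

Let $z_k=\col(x_{k-\Tini},u_{[k-\Tini,k-1]})\in\R^r$.
Iterating~\eqref{eq:plant} over one window gives
\begin{equation}\label{eq:window}
\xi_k=Gz_k+O(\ee),\qquad x_k=G_xz_k+O(\ee)
\end{equation}
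for fixed matrices $G$ and $G_x=[A^{\Tini}\ \ A^{\Tini-1}B\ \cdots\ B]$.
The matrix $G$ is injective, because $\xi_k$ contains the past inputs and $\Gamma_{\Tini}$ is injective.
The matrix $G_x$ is surjective by controllability, because its image contains that of $A^jB$ for every $j\geq0$.
Hence $E=G_x(G^\T G)^{-1}G^\T$ has rank $n$, and
\begin{equation}\label{eq:E}
x_k=E\xi_k+O(\ee).
\end{equation}
Iterating~\eqref{eq:plant} over the horizon gives, for $0\leq i\leq N$,
\begin{equation}\label{eq:future}
\begin{aligned}
x_{k+i}&=\Phi_i\col(x_k,u_{[k,k+N-1]})+O(\ee),\\
y_{[k,k+N-1]}&=\Gamma_Nx_k+\mathcal T_Nu_{[k,k+N-1]}+O(\ee),
\end{aligned}
\end{equation}
where $\Phi_i=[A^i\ \ A^{i-1}B\ \cdots\ B\ \ 0\ \cdots\ 0]$ and $\mathcal T_N$ is the block Toeplitz matrix of Markov parameters.

Let $Z$ have the columns $z^{\rm d}_k$, $\Tini\leq k\leq\Td-N$.
The next two lemmas are proved in the Appendix.
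The first transfers the excitation from the input to the state, and the second shows that $\Eh$ and $\Theta_i$ approximate $E$ and $\Phi_i$ after a change of coordinates.

\begin{lemma}\label{lem:excite}
Let Assumption~\ref{ass:noise} hold, and let $u^{\rm d}$ be $\sigma$-persistently exciting of order $L+n$.
There is a constant $c_Z$ such that $\smin(\col(Z,\Uf))\geq c_Z\sigma$ for small $\delta$.
\end{lemma}

\begin{lemma}\label{lem:maps}
Under the same hypotheses and for small $\delta$, the matrix $\calA$ has full row rank, $\Theta_y=O(1)$, and there is an invertible $T\in\R^{n\times n}$ with $T=O(1)$ and $T^{-1}=O(1)$ such that, for $0\leq i\leq N$,
\[
\Eh=TE+O(\delta),\qquad
\Theta_i=T\Phi_i\diag(T^{-1},I)+O(\delta).
\]
\end{lemma}

\subsection{Closed-Loop Stability}\label{sec:loop}

For $0\leq s<r_\Y$, let $r_s=\min\{r_\U,\,r_\Y-s\}$, so that
\begin{equation}\label{eq:balls}
r_s\B\subseteq\U,\qquad r_s\B\subseteq\Y_s\subseteq\Y .
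\end{equation}

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:plant} under Assumptions~\ref{ass:noise} and~\ref{ass:sets}.
There are constants $\delta_*$, $b$, $\gamma$, and $\varrho\in(0,1)$ with the following property.
Suppose that
\begin{enumerate}
\item $(H_s,\varepsilon_s,P,K_c)$ satisfies~\eqref{eq:cert},
\item $u^{\rm d}$ is $\sigma$-persistently exciting of order $L+n$ and $\delta\leq\delta_*$,
\item $0\leq s<r_\Y$ and $b\ee\leq r_s$,
\item $\xi_0$ is a window of~\eqref{eq:plant} and $b\nrm{\xi_0}\leq r_s$.
\end{enumerate}
Then, for every $k\geq0$, problem~\eqref{eq:qp} is feasible, $u_k\in\U$, $y_k\in\Y$, and
\begin{equation}\label{eq:bound}
\nrm{x_k}+\nrm{\xh_k}\leq\gamma\varrho^k\nrm{\xi_0}+\gamma\ee .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $T$ from Lemma~\ref{lem:maps}, and rename $Tx_k$, $Tw_k$, $TAT^{-1}$, $TB$, $CT^{-1}$, and $TE$ as $x_k$, $w_k$, $A$, $B$, $C$, and $E$, with $\Phi_i$ formed from the new $(A,B)$.
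This changes neither the inputs and outputs nor the controller.
Since $T$ and $T^{-1}$ are $O(1)$, the new matrices are $O(1)$, the noise is $O(\ee)$, relation~\eqref{eq:E} still holds, and it suffices to prove~\eqref{eq:bound} for the new state.
The constants below depend on the new matrices only through these norm bounds.
Lemma~\ref{lem:maps} now reads
\begin{equation}\label{eq:close}
\begin{gathered}
\Eh=E+O(\delta),\qquad\Theta_i=\Phi_i+O(\delta),\\
M=[A\ \ B]+O(\delta).
\end{gathered}
\end{equation}

\proofhead{Part I (the unconstrained gain stabilizes the plant)}
Since $R\succ0$, the quadratic function $J(x,\cdot)$ has a unique minimizer over $\R^{mN}$, which is linear in $x$.
Denote it by $\calK x$, and let $V_0(x)=J(x,\calK x)$.
From
\begin{equation}\label{eq:gain}
\lambda_{\min}(R)\nrm{\calK x}^2\leq V_0(x)\leq J(x,0)=O(\nrm x^2)
\end{equation}
we get $\calK=O(1)$.
Let $K$ be the first block row of $\calK$, and let $A_K=A+BK$.

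We apply the usual shift argument~\cite{mayne} to the exact cost $J^{\rm ex}$, which is~\eqref{eq:J} with $\Phi_i$ in place of $\Theta_i$.
Fix $x$, and set $\bu=\calK x$, $\xf=\Phi_N\col(x,\bu)$, and $\bu'=\col(\bu_1,\ldots,\bu_{N-1},K_c\xf)$.
All of these vectors are $O(\nrm x)$, and
\begin{align*}
&J^{\rm ex}(A_Kx,\bu')=J^{\rm ex}(x,\bu)-\ell_c(x,Kx)\\
&\quad+\big[\ell_c(\xf,K_c\xf)+\lambda\wnrm{(A+BK_c)\xf}{P}-\lambda\wnrm{\xf}{P}\big].
\end{align*}
By~\eqref{eq:close}, replacing $J^{\rm ex}$ by $J$ and $[A\ B]$ by $M$ in the bracket changes each side by $O(\delta)\nrm x^2$.
The bracket is then nonpositive by~\eqref{eq:terminal}.
Since $V_0(A_Kx)\leq J(A_Kx,\bu')$, it follows that
\[
V_0(A_Kx)\leq V_0(x)-\ell_c(x,Kx)+O(\delta)\nrm x^2 .
\]
In the same way, \eqref{eq:storage} with $u=Kx$ gives
\[
\wnrm{A_Kx}{H_s}\leq\wnrm{x}{H_s}+\tfrac12\ell_c(x,Kx)-(\varepsilon_0-O(\delta))\nrm x^2 .
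\]
As in~\cite{grimm,deopc}, we add the two inequalities.
For small $\delta$, the function $V_H(x)=V_0(x)+\wnrm{x}{H_s}$ satisfies
\[
V_H(A_Kx)\leq V_H(x)-\tfrac12\varepsilon_0\nrm x^2 .
\]
By~\eqref{eq:gain}, $h_-\nrm x^2\leq V_H(x)\leq c_H\nrm x^2$ for a constant $c_H\geq\varepsilon_0$.
Therefore,
\begin{equation}\label{eq:AK}
A_K^k=O(\varrho_0^k),\qquad\varrho_0=\big(1-\varepsilon_0/(2c_H)\big)^{1/2}.
\end{equation}

\proofhead{Part II (the same gain stabilizes with the estimate)}
Consider the linear law $u_k=K\xh_k$.
By~\eqref{eq:E},
\[
u_k=Kx_k+K(\Eh-E)\xi_k+O(\ee).
\]
The window obeys $\xi_{k+1}=S\xi_k+S'\col(u_k,y_k)$, where $S$ shifts out the oldest samples, $S'$ inserts the new ones, and $S^{\Tini}=0$.
With $B_\xi=S'\col(K,C+DK)$ and~\eqref{eq:close}, the vector $\chi_k=\col(x_k,\xi_k)$ thus satisfies
\begin{equation}\label{eq:loop}
\begin{gathered}
\chi_{k+1}=F\chi_k+O(\ee),\\
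F=F_0+O(\delta),\qquad F_0=\begin{bmatrix}A_K&0\\ B_\xi&S\end{bmatrix}=O(1),
\end{gathered}
\end{equation}
where $F$ does not depend on $k$.
For $j\geq\Tini$, the second block column of $F_0^j$ vanishes, and the first consists of $A_K^j$ and $\sum_{i=0}^{\Tini-1}S^iB_\xi A_K^{j-1-i}$.
By~\eqref{eq:AK}, there is therefore a constant integer $j$ with $\nrm{F_0^j}\leq1/4$.
Since $F^j=F_0^j+O(\delta)$, we have $\nrm{F^j}\leq1/2$ for small $\delta$, and hence $F^k=O(\varrho^k)$ with $\varrho=2^{-1/j}$.

By~\eqref{eq:E}, $\chi_0=O(\nrm{\xi_0}+\ee)$.
Iterating~\eqref{eq:loop} and summing the geometric series gives $\chi_k=O(\varrho^k\nrm{\xi_0}+\ee)$.
Since $\Eh=O(1)$, there is a constant $\gamma$ such that~\eqref{eq:bound} holds at time $k$ whenever $u_i=K\xh_i$ for $0\leq i<k$.

\proofhead{Part III (DeoPC applies this gain)}
We show by induction that~\eqref{eq:qp} is feasible and yields $u_k=K\xh_k$.
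Suppose that this holds at all times $0\leq i<k$.
By Part~II, \eqref{eq:bound} holds at time $k$.
Consider the unconstrained plan, its predicted outputs, and the true output that it would produce:
\[
\calK\xh_k,\qquad\Theta_y\col(\xh_k,\calK\xh_k),\qquad Cx_k+DK\xh_k+v_k .
\]
Each is $O(\nrm{\xi_0}+\ee)$, uniformly in $k$.
Choose the constant $b$ so that each has norm at most $\frac b2(\nrm{\xi_0}+\ee)$, which is at most $r_s$ by conditions 3) and 4).
By~\eqref{eq:balls}, the unconstrained minimizer $\calK\xh_k$ is feasible, so it is the unique solution of~\eqref{eq:qp}.
Thus $u_k=K\xh_k\in\U$ and $y_k\in\Y$, which completes the induction and the proof.
\end{IEEEproof}

We now recover the theorem of~\cite{deopc} in its original form, which involves two further objects.
The first is
\[
\mathscr W_0=V(\xh_0)+\wnrm{\xh_0}{H_s}+\beta\varphi_0,
\]
where $\varphi_0=\sum_{j=1}^{\Tini}(\Tini-j+1)\nrm{\col(u_{-j},y_{-j})}^2$.
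The second is an excitation threshold $\sigma_\star(\ee,\dd;\tau)$.
One of the inequalities that define it in~\cite[Lem.~5 and its proof]{deopc} ensures that
\begin{equation}\label{eq:threshold}
\sigma>\sigma_\star(\ee,\dd;\tau)\quad\Longrightarrow\quad C_2\,\ee\dd/\sigma^2<\tau
\end{equation}
for a fixed number $C_2>0$, which may depend on $\Td$.
We allow any threshold with this property, including the explicit choice $\sigma_\star=(\Td\ee\dd/\tau)^{1/2}$ with $C_2=\Td$.

\begin{corollary}[{\cite[Thm.~3]{deopc}}]\label{cor:source}
Let Assumptions~\ref{ass:noise} and~\ref{ass:sets} hold, and let $\sigma_\star$ satisfy~\eqref{eq:threshold}.
There are $t_*,\beta\in(0,1]$, $a,b,\gamma_0,\gamma>0$, $\rho\in(0,1)$, and levels $c(s)>0$ for $s\in(0,r_\Y)$ with the following property.
Suppose that
\begin{enumerate}
\item $(H_s,\varepsilon_s,P,K_c)$ satisfies~\eqref{eq:cert},
\item $u^{\rm d}$ is $\sigma$-persistently exciting of order $L+n$ with $\sigma>\sigma_\star(\ee,\dd;t_*)$,
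\item $a\ee<s<r_\Y-b\ee$ and $r_\U\geq b\ee$,
\item $\xi_0$ is a window of~\eqref{eq:plant} and $\mathscr W_0\leq c(s)$.
\end{enumerate}
Then, for every $k\geq0$, problem~\eqref{eq:qp} is feasible, $u_k\in\U$, $y_k\in\Y$, and
\[
\nrm{\xh_k}\leq\gamma_0\rho^{k/2}\sqrt{\mathscr W_0}+\gamma\ee .
\]
\end{corollary}

\begin{IEEEproof}
Take $\delta_*,b,\gamma,\varrho$ from Theorem~\ref{thm:main}, and set $t_*=\min\{1,C_2\delta_*/\Td\}$, $a=\beta=1$, $\gamma_0=\gamma$, $\rho=\varrho^2$, and $c(s)=(r_s/b)^2$.
Condition 2) and~\eqref{eq:threshold} give $\delta\leq\delta_*$, and condition 3) gives $0<s<r_\Y$ and $b\ee\leq r_s$.
Since $\nrm{\xi_0}^2\leq\varphi_0\leq\mathscr W_0$, condition 4) gives $b\nrm{\xi_0}\leq r_s$.
Hence Theorem~\ref{thm:main} applies, and~\eqref{eq:bound} implies the stated bound.
\end{IEEEproof}

\begin{remark}\label{rem:local}
The proof works in a region where the constraints are inactive.
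For $N\geq2$, the same is true of the region constructed in~\cite{deopc}.
In the notation of the proof given there, every $d$ with $\nrm d\leq\bar\delta(s)$ is feasible, and the level $c(s)$ enforces $\nrm{\mathscr S}\nrm{d_k^*}\leq\bar\delta(s)/2$ for the optimizer $d_k^*$.
The shift matrix $\mathscr S$ has norm at least one, so $d_k^*$ is an interior point.
Neither proof evaluates its level, and we do not compare the two numerically.
\end{remark}

\begin{remark}\label{rem:extra}
Theorem~\ref{thm:main} is somewhat stronger than Corollary~\ref{cor:source}.
It needs no lower bound on the margin, so that $s=0$ is allowed.
Moreover, the data length enters only through~\eqref{eq:delta}, because the noise is never propagated over more than $L+n$ steps.
The comparison with a noise-free experiment in~\cite{deopc} propagates it over the whole record, so that the constants in that threshold grow exponentially with $\Td$ when $A$ has an eigenvalue outside the closed unit disk.
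\end{remark}

\section{Conclusions}\label{sec:concl}

We gave a short proof of the local stability theorem of~\cite{deopc} for DeoPC under small bounded noise.
For a small noise-to-excitation ratio, the data-driven maps are close to the exact ones in coordinates supplied by the SVD.
The certificate then makes the unconstrained linear loop uniformly stable, and DeoPC coincides with this loop for small noise and small initial windows.
Guarantees for noisy data on larger regions, where the constraints become active, would require a different argument.

\appendix

We use the standard inequalities
\begin{gather*}
|\sigma_i(X+Y)-\sigma_i(X)|\leq\nrm Y,\qquad
\sigma_i(XY)\leq\sigma_i(X)\nrm Y,
\end{gather*}
see~\cite[Thm.~3.3.16]{horn}, and $\smin(XY)\geq\smin(X)\smin(Y)$, which follows from the definition of $\smin$.

Let $X_i$, $0\leq i\leq N$, have the columns $x^{\rm d}_{k+i}$, $\Tini\leq k\leq\Td-N$.
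Throughout the Appendix, all data matrices are divided by $\sigma$, which leaves $\Pi$, $L_w$, $\Eh$, $\Theta_i$, and $\Theta_y$ unchanged.
A relation that holds in each column up to $O(\ee)$ then holds for the scaled matrices up to $O(\eta)$, where $\eta=\sqrt{\Td}\,\ee/\sigma$.
Likewise, $W_i=O(\sqrt{\Td}\,\dd/\sigma)$.
Each row of the unscaled $H_{L+n}(u^{\rm d})$ has norm between $\sigma$ and $\sqrt{\Td}\,\dd$, so that $\sqrt{\Td}\,\dd/\sigma\geq1$.
Consequently,
\begin{equation}\label{eq:eta}
\eta\leq\delta,\qquad\eta\nrm{W_i}=O(\delta).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:excite}}

We follow the Cayley--Hamilton argument of~\cite{green,berberich23} and keep track of the noise.

\begin{IEEEproof}
Before scaling, the columns of $\col(Z,\Uf)$ are $q_j=\col(x^{\rm d}_j,u^{\rm d}_{[j,j+L-1]})$, $0\leq j\leq\Td-L$.
Let $\sum_{i=0}^n\alpha_i\zeta^i$, with $\alpha_n=1$, be the characteristic polynomial of $A$.
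Expand $x^{\rm d}_{j+i}$ from $x^{\rm d}_j$ by~\eqref{eq:plant}.
Since $\sum_i\alpha_iA^i=0$, we obtain, for $0\leq j\leq\Td-L-n$,
\[
\sum_{i=0}^n\alpha_iq_{j+i}=\Xi\,u^{\rm d}_{[j,j+L+n-1]}+O(\ee),\quad
\Xi=\begin{bmatrix}\Xi_1&0\\ \ast&\Xi_2\end{bmatrix}.
\]
Here $\Xi_2\in\R^{mL\times mL}$ is lower triangular with unit diagonal, and $\Xi_1=[\pi_0(A)B\ \cdots\ \pi_{n-1}(A)B]$ with $\pi_l(\zeta)=\sum_{i>l}\alpha_i\zeta^{i-1-l}$.
The polynomial $\pi_l$ is monic of degree $n-1-l$, so $\Xi_1$ has the same image as the controllability matrix.
Thus the fixed matrix $\Xi$ has full row rank.
Collecting the columns and scaling gives
\[
\col(Z,\Uf)\,S_\alpha=\Xi H_{L+n}(u^{\rm d})+O(\eta),
\]
where $S_\alpha$ is a linear combination of column selection matrices with coefficients $\alpha_i$, so that $\nrm{S_\alpha}\leq\sum_i|\alpha_i|$.
The scaled Hankel matrix has $\smin\geq1$.
Hence
\[
\smin(\col(Z,\Uf))\sum_i|\alpha_i|\geq\smin(\Xi)-O(\eta),
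\]
and the claim follows from $\eta\leq\delta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:maps}}

The first and last steps adapt the least-squares estimates in~\cite[App.~A]{deopc} to the actual noisy states.
The middle step replaces the Procrustes alignment; a similar change of basis is used in spectral learning~\cite{hsu}.

\begin{IEEEproof}
We first show that $L_w=\Gamma_NE+O(\eta)$.
Let $\Psi=W_0\Pi$, and let $Z^+$ consist of the first $r$ columns of $\col(Z,\Uf)^\dagger$.
By Lemma~\ref{lem:excite}, $Z^+=O(1)$, $ZZ^+=I$, and $\Uf Z^+=0$, so that $\Pi Z^+=Z^+$.
Since $W_0=GZ+O(\eta)$ by~\eqref{eq:window},
\[
\Psi=GZ\Pi+O(\eta),\qquad\Psi Z^+=G+O(\eta).
\]
As $G$ has rank $r$, the first relation gives $\sigma_{r+1}(\Psi)=O(\eta)$.
The second gives $\sigma_r(\Psi)\nrm{Z^+}\geq\sigma_r(G)-O(\eta)$, so that $\Psi_r^\dagger=O(1)$ for small $\delta$.
The orthogonal projector $\calP=\Psi\Psi_r^\dagger$ satisfies $\nrm{(I-\calP)\Psi}=\sigma_{r+1}(\Psi)$, and hence
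\[
(I-\calP)G=(I-\calP)\Psi Z^++O(\eta)=O(\eta).
\]
Transposing and using $E=G_x(G^\T G)^{-1}G^\T$ gives $E\calP=E+O(\eta)$.
By~\eqref{eq:E}, \eqref{eq:future}, and $\Uf\Pi=0$, we have $\Yf\Pi=\Gamma_NE\Psi+O(\eta)$.
Multiplying by $\Psi_r^\dagger$ yields
\[
L_w=\Gamma_NE\calP+O(\eta)=\Gamma_NE+O(\eta).
\]

We next choose $T$.
The fixed matrix $\Gamma_NE$ has rank $n$, so $\Sigma_n$ and $\Sigma_n^{-1}$ are $O(1)$ for small $\delta$.
With $T=\Sigma_n^{-1/2}U_n^\T\Gamma_N=O(1)$,
\[
\Eh=\Sigma_n^{-1/2}U_n^\T L_w=TE+O(\eta).
\]
Moreover, $\sigma_n(T)\nrm E\geq\sigma_n(\Eh)-O(\eta)$ and $\sigma_n(\Eh)=\sigma_n(\Sigma_n)^{1/2}$, so that $T$ is invertible with $T^{-1}=O(1)$ for small $\delta$.

Finally, we treat the prediction maps.
By~\eqref{eq:E} and~\eqref{eq:eta}, $\Eh W_i=TX_i+O(\delta)$.
With $\Delta=\diag(T,I)$ and $\mathcal D=\col(X_0,\Uf)$, this and~\eqref{eq:future} give
\begin{equation}\label{eq:three}
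\begin{gathered}
\calA=\Delta\mathcal D+O(\delta),\qquad
\Eh W_i=T\Phi_i\mathcal D+O(\delta),\\
\Yf=[\Gamma_N\ \ \mathcal T_N]\,\mathcal D+O(\delta).
\end{gathered}
\end{equation}
By~\eqref{eq:window}, $\mathcal D=\diag(G_x,I)\col(Z,\Uf)+O(\eta)$.
Up to $O(\delta)$, the matrix $\calA$ is therefore the product of $\Delta$, $\diag(G_x,I)$, and $\col(Z,\Uf)$, each of which has $\smin$ bounded below by a constant.
For small $\delta$, it follows that $\calA$ has full row rank and $\calA^\dagger=O(1)$.
Now multiply the three relations in~\eqref{eq:three} from the right by $\calA^\dagger$.
The first gives $\mathcal D\calA^\dagger=\Delta^{-1}+O(\delta)$.
The other two then give $\Theta_i=T\Phi_i\Delta^{-1}+O(\delta)$ and $\Theta_y=O(1)$.
\end{IEEEproof}

\end{document}
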